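# Bandwidth Choice and Lower Bounds for Condensed Data

Claude

*Autonomous unpublished manuscript*

SUMMARY

A sample is condensed when each group of $m$ consecutive order statistics is replaced by its mean. The local minimax integrated square error for estimating the $k$th derivative of a density from such data is found, up to constant factors, for every density of integer Sobolev smoothness greater than $k$, every $m$ and all large samples. For the normal kernel and $k+2$ square integrable derivatives, cross-validation applied to the means is shown to oversmooth by an explicit factor, and a correction is proposed. For densities of this smoothness with regular tails, the corrected method attains the order of the lower bound. When $m$ is of smaller order than a critical value, it also matches, in probability, the best bandwidth for the original sample.

*Keywords*: CROSS-VALIDATION; DENSITY DERIVATIVES; GROUPED DATA; LOCAL MINIMAX RISK; MICROAGGREGATION

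## 1. INTRODUCTION

Least squares cross-validation (Rudemo, 1982; Bowman, 1984) was extended to density derivatives by Härdle *et al.* (1990), who proved that it is asymptotically optimal for independent observations. Faster selectors, information bounds and multivariate versions for such observations are due to Wu (1997), Wu and Lin (2000) and Chacón and Duong (2013). The food expenditure example of Härdle *et al.* (1990), however, does not use independent observations. The sample was sorted, and each group of 50 values was replaced by its average.

Data of this form are common. In disclosure control the operation is called microaggregation, and its effect on moment estimates is studied by Schmid and Schneeweiss (2009). Tables of income shares have the same form. Sala-i-Martin (2006) applied kernel estimators to them, and Minoiu and Reddy (2014) examined the resulting biases numerically. We ask how far the optimality theory extends to such data, and at what group size every method must lose accuracy.

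The theory of binning (Hall and Wand, 1996) does not settle this, because a group covers a random interval which is long where the density is small. Zheng *et al.* (2013) bound the change in a kernel estimate when only regularly spaced order statistics are kept. The closest work known to us is that of Turner *et al.* (2021) on estimation from a selected subsample. For smoothness $s$, they show that an equally weighted kernel estimator needs roughly $N^{(s+1)/(2s+1)}$ of the $N$ observations to keep the minimax rate. That bound concerns one form of estimator and any selection rule. Ours concerns one rule of condensation and any estimator. It gives the same exponent for exponential tails, and it is sharp at each density separately. For uncondensed data, rates which depend on the size of the density appear in Patschkowski and Rohde (2016).

Section 2 introduces the corrected criterion, and Section 3 illustrates the results. They are stated in Section 4, where theorems 3 and 4 give the matching upper and lower bounds. Section 5 gives the proofs.

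## 2. CROSS-VALIDATION FOR CONDENSED DATA

Let $X_1,\ldots,X_N$ be independent with density $f$, where $N=nm$. The $j$th group consists of the order statistics of ranks $(j-1)m+1,\ldots,jm$, and $Y_j$ is its mean. With $K$ the standard normal density, the kernel estimator of $f^{(k)}$, $k\geqslant0$, is

$$\tilde f_h^{(k)}(x)=n^{-1}h^{-k-1}\sum_{j=1}^nK^{(k)}\{(x-Y_j)/h\}.$$

Its integrated square error is $\tilde d(h)=\|\tilde f_h^{(k)}-f^{(k)}\|^2$, where $\|\cdot\|$ is the $L^2$-norm. Let $d(h)$ be the corresponding error for the original sample, and let $h^*$ minimize $d$ over $h>0$. Put

$$\Lambda=(-1)^kK^{(2k)}(0),\qquad R=\|K^{(k)}\|^2=2^{-k-1/2}\Lambda .$$

The criterion of Härdle *et al.* (1990), applied to the means, is

$$\mathrm{CV}(h)=\|\tilde f_h^{(k)}\|^2-\frac{2(-1)^k}{n(n-1)h^{2k+1}}\sum_{i\ne j}K^{(2k)}\{(Y_i-Y_j)/h\}.$$

This is approximately $Q(h)+2\Lambda n^{-1}h^{-2k-1}$, where

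$$Q(h)=(-1)^kn^{-2}h^{-2k-1}\sum_{i,j}(K*K-2K)^{(2k)}\{(Y_i-Y_j)/h\}.$$

The term added to $Q$ allows for the variability of $n$ independent points. Where the means are close together on the scale of $h$, however, they reproduce the estimate from all $N$ points, and this allowance is $m$ times too large. Only widely separated means need a larger one. We therefore define

$$W(h)=n^{-2}\sum_{j=1}^n\min\{1,(Y_{j+1}-Y_{j-1})/h\}^3,\qquad Y_0=-\infty,\quad Y_{n+1}=\infty,$$

and let $\hat h$ minimize $Q(h)+\Pi(h)$ over $h>0$, where

$$\Pi(h)=h^{-2k-1}\{2\Lambda/N+2^{k+5}\mu_kW(h)\},\qquad \mu_k=\sup_u\,u^{2k}(8+4u^2+u^4)e^{-u^2/2}.$$

We take $n$ larger than a constant depending on $k$. A minimizer then exists, since the criterion tends to infinity as $h\to0$ and to zero from below as $h\to\infty$. The multiplier of $W$ is a conservative one chosen for the proof, and has not been tuned for small samples.

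## 3. EXAMPLES

Table 1 gives the limits in theorem 1 for the bandwidth $\hat h_{\rm CV}$ which minimizes $\mathrm{CV}$. The food expenditure example has $k=1$ and $m=50$. For these values the limiting bandwidth is 2.23 times $h^*$, and the error is 10.7 times the optimum. Keeping one observation in 50 at random would cost less, namely a factor $50^{4/7}\approx9.35$. For $\hat h$ all the limits are 1. These figures are asymptotic; we have not reanalysed the data.

TABLE 1
*Limits of $\hat h_{\rm CV}/h^*$ and, in parentheses, of $\tilde d(\hat h_{\rm CV})/d(h^*)$*

| $k$ | $m=2$ | $m=5$ | $m=50$ |
|---|---|---|---|
| 0 | 1.31 (1.20) | 1.65 (1.97) | 2.69 (10.7) |
| 1 | 1.31 (1.52) | 1.57 (2.76) | 2.23 (10.7) |
| 2 | 1.32 (1.81) | 1.53 (3.11) | 2.02 (9.23) |

When $m$ grows, the tails of $f$ enter through

$$G(\epsilon)=P\{f(X_1)\leqslant\epsilon\}.$$

Table 2 gives the critical group sizes $m^*$ obtained from theorem 5, for $k+2$ derivatives. If $m/m^*\to0$, then $\tilde d(\hat h)/d(h^*)\to1$ in probability. If $m/m^*\to\infty$, no estimator keeps the full sample rate uniformly in the neighbourhood of $f$ defined in Section 4. For the first derivative of the extreme value density, which was simulated by Härdle *et al.* (1990), the critical size is $N^{3/7}$.

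TABLE 2
*Critical group sizes*

| Density | Order of $G(\epsilon)$ | $m^*$ |
|---|---|---|
| Normal | $\epsilon\{\log(1/\epsilon)\}^{-1/2}$ | $N^{(k+2)/(2k+5)}(\log N)^{1/4}$ |
| Extreme value | $\epsilon$ | $N^{(k+2)/(2k+5)}$ |
| Student's $t_\nu$ | $\epsilon^{\nu/(\nu+1)}$ | $N^{2\nu(k+2)/\{(2\nu+1)(2k+5)\}}$ |

## 4. THEORETICAL RESULTS

Limits are taken as $n\to\infty$, with $m$ depending on $n$ in any way. Derivatives are understood in the Sobolev sense. Put $h_N=N^{-1/(2k+5)}$.

*Theorem 1.* Suppose that $\|f^{(k+2)}\|<\infty$. Let $\hat h_{\rm CV}$ minimize $\mathrm{CV}$ over $H_n=[n^{-1+\delta},n^{-\delta}]$, where $0<\delta<1/(2k+5)$, and put

$$\lambda=\{1+2^{k+3/2}(m-1)\}^{1/(2k+5)}.$$

Then

$$\frac{\hat h_{\rm CV}}{h^*}=\lambda\{1+o_p(1)\},\qquad \frac{\tilde d(\hat h_{\rm CV})}{d(h^*)}=\frac{(2k+1)\lambda^4+4\lambda^{-2k-1}}{2k+5}\{1+o_p(1)\}.$$

Thus asymptotic optimality fails for every $m\geqslant2$. The correction restores it under a condition on the observable quantity $W$.

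*Theorem 2.* Suppose that $\|f^{(k+2)}\|\leqslant L$.

(a) There is a constant $C=C(k,L)$ such that, for each non-random $h_0>0$, with probability at least $1-Ch_0$,

$$\tilde d(\hat h)\leqslant C[h_0^4+h_0^{-2k-1}\{N^{-1}+W(h_0)\}].$$

(b) If $NW(h_N)\to0$ in probability, as is always the case for bounded $m$, then

$$\hat h/h^*\to1\quad\text{and}\quad\tilde d(\hat h)/d(h^*)\to1,\qquad\text{in probability.}\tag{1}$$

We now allow arbitrary estimators. Fix an integer $s>k$ and $L>0$. Let $\mathcal F$ be the set of densities on the line with $\|f^{(s)}\|\leqslant L$, and let

$$\mathcal U(f)=\{g\in\mathcal F: f/2\leqslant g\leqslant2f\}.$$

Call $h$ *dyadic* if it is an integer power of 2. The *cells* of length $h$ are the intervals $I=(ih,(i+1)h]$, for integer $i$. A cell is *light* for $f$ if $p_I=\int_If\leqslant1/n$. Define

$$V_f(h)=\sum_{I\ \rm light}p_I^2,\qquad r(f)=\min_{h\ \rm dyadic}\,[h^{2(s-k)}+h^{-2k-1}\{N^{-1}+V_f(h)\}].$$

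The next two theorems show that $r(f)$ is the order of the minimax risk over $\mathcal U(f)$. They need no assumption on the zeros or modes of $f$, or on the form of its tails.

*Theorem 3.* There are a constant $C=C(s,L)$ and an estimator $T$, depending only on $Y_1,\ldots,Y_n$ and $m,k,s,L$, such that

$$E_f\|T-f^{(k)}\|^2\leqslant Cr(f)\qquad\text{for all }f\in\mathcal F.$$

Moreover, $C^{-1}r(f)\leqslant r(g)\leqslant Cr(f)$ whenever $f\in\mathcal F$ and $g\in\mathcal U(f)$.

*Theorem 4.* For each integer $q\geqslant1$ there is a constant $c=c(s,L,q)>0$ with the following property. Suppose that $\|f^{(s)}\|\leqslant L/2$, that $N\geqslant16$, and that $f$ gives probability at least $3/4$ to some interval of length $cN^{2s/(2s+1)}$. Let $T$ be any estimator based on the minimum, the maximum and the first $q$ moments of each group. Then

$$\sup_{g\in\mathcal U(f)}P_g\{\|T-g^{(k)}\|^2\geqslant c\,r(f)\}\geqslant c.$$

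For any fixed $f$, the condition on the interval holds for all large $N$.

Say that $f$ has *regular tails* if $\{f>0\}$ is an interval, possibly infinite, $f$ is monotone near each end of it, and $G$ is regularly varying at zero with index $\alpha\in(0,1]$.

*Theorem 5.* Suppose that $f$ has regular tails and $\|f^{(s)}\|\leqslant L/2$. Then $r(f)\asymp b^{2(s-k)}$, with constants depending on $f$, where

$$b=\inf[h>0: N^{-1}+n^{-1}G\{1/(nh)\}\leqslant h^{2s+1}].$$

If $s=k+2$ and $\rho_N=mG\{m/(Nh_N)\}$, the following also hold.

(a) $\tilde d(\hat h)=O_p\{r(f)\}$, uniformly over true densities in $\mathcal U(f)$.

(b) If $\rho_N\to0$, then conclusion (1) holds.

(c) If $\rho_N\to\infty$, then $N^{4/(2k+5)}r(f)\to\infty$.

*Remark 1.* If $G(\epsilon)\asymp\epsilon^\alpha$ in theorem 5, then

$$r(f)\asymp N^{-2(s-k)/(2s+1)}+n^{-2(s-k)(1+\alpha)/(2s+1+\alpha)}.$$

By theorem 4, releasing group extremes and variances with the means does not improve this rate.

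*Remark 2.* Over the whole of $\mathcal F$ the minimax risk has order $n^{-2(s-k)/(2s+1)}$, whatever $m$ is. This is the usual rate for only $n$ independent observations. The upper bound follows from $V_f\leqslant1/n$. For the lower bound, apply theorem 4 to a normal density with standard deviation $\sigma=(c/3)n^{2s/(2s+1)}$. For dyadic $h\leqslant\sigma/n$ every cell is light and $V_f(h)\asymp h/\sigma$, which gives the stated order for $r(f)$.

*Remark 3.* Theorems 1 and 2 give convergence in probability, whereas Härdle *et al.* (1990) obtained almost sure convergence. The estimator in theorem 3 uses $s$ and $L$ and is not intended for computation. The selector $\hat h$ uses neither.

## 5. PROOFS

The letters $c$ and $C$ denote positive constants which may change from line to line.

### 5.1. *Cross-validation*

We work with characteristic functions, as in Chiu (1991). Let $\phi$, $\hat\phi$ and $\tilde\phi$ be those of $f$, the sample and the means. Write

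$$\langle u\rangle=(2\pi)^{-1}\int t^{2k}u(t)\,\mathrm dt,\qquad\kappa_h(t)=e^{-h^2t^2/2},\qquad w_h=2\kappa_h-\kappa_h^2.$$

With $z=\tilde\phi-\phi$, put

$$B(h)=\langle(1-\kappa_h)^2|\phi|^2\rangle,\qquad Z(h)=\langle\kappa_h|z|^2\rangle,\qquad S(h)=\langle w_h|z|^2\rangle=2Z(h)-Z(\sqrt2h).$$

Define $\hat Z$ and $\hat S$ in the same way from $\hat\phi-\phi$. The function $B$ is increasing, while $Z$, $S$, $\hat Z$ and $W$ are non-increasing. Theorems 1 and 2 rest on three lemmas.

*Lemma 1.* For every sample and every $h>0$,

$$\langle\kappa_h|\tilde\phi-\hat\phi|^2\rangle\leqslant\mu_kh^{-2k-1}W(h).$$

*Lemma 2.* If $\|f^{(k+2)}\|\leqslant L$ and $\epsilon,h_0>0$, then

$$P\Big\{\sup_{h\leqslant h_0}|Nh^{2k+1}\hat Z(h)-\Lambda|>\epsilon\Big\}\leqslant C(k,L,\epsilon)\,h_0.$$

*Lemma 3.* For any fixed $f$, if $nh\to\infty$ then $nW(h)\to0$ in probability.

To prove lemma 1, let $J_j$ be the interval spanned by group $j$, and let $\ell_j$ be its length. Let $\nu_j$ put mass $1/N$ at each member of the group and mass $-1/n$ at $Y_j$. Let $v$ be smooth. Since $\nu_j$ annihilates linear functions, Taylor's formula gives

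$$\Big(\int v\,\mathrm d\nu_j\Big)^2\leqslant n^{-2}\ell_j^3\int_{J_j}v''^2.$$

If $\ell_j>h$, we use instead

$$\Big(\int v\,\mathrm d\nu_j\Big)^2\leqslant4n^{-2}\sup_{J_j}v^2\leqslant4n^{-2}h^{-1}\int_{J_j}(2v^2+h^2v'^2).$$

The $J_j$ have disjoint interiors, and $\ell_j\leqslant Y_{j+1}-Y_{j-1}$. For $\nu=\sum\nu_j$, the Cauchy–Schwarz inequality therefore gives

$$\Big(\int v\,\mathrm d\nu\Big)^2\leqslant h^{-1}W(h)\int(8v^2+4h^2v'^2+h^4v''^2).$$

Take $v$ with Fourier transform $t^{2k}\kappa_h(\hat\phi-\tilde\phi)$. If $D$ is the left-hand side in lemma 1, then $\int v\,\mathrm d\nu=D$, and the last integral is at most $\mu_kh^{-2k}D$ by Parseval's identity. This proves lemma 1.

For lemma 2 we may take $h_0$ small. With $\xi_j(t)=e^{\mathrm itX_j}-\phi(t)$,

$$\hat Z(h)=N^{-2}\sum_{j,l}\langle\kappa_h\xi_j\bar\xi_l\rangle .$$

The square root of each diagonal term differs from $(\Lambda h^{-2k-1})^{1/2}$ by at most $\|f^{(k)}\|$. An off-diagonal term is the doubly centred version of $(-1)^kh^{-2k-1}K^{(2k)}\{(X_j-X_l)/h\}$. Those with $j<l$ are uncorrelated, with mean zero and variance at most $C\|f\|^2h^{-4k-1}$. Both $\|f\|$ and $\|f^{(k)}\|$ are bounded in terms of $L$, since $|\phi|\leqslant1$.

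By Chebyshev's inequality, a deviation of $\epsilon/2$ at a given small $h$ thus has probability at most $Ch$. Sum this over a geometric sequence decreasing from $h_0$, with ratio close to 1, and interpolate by the monotonicity of $\hat Z$. This proves lemma 2.

For lemma 3, fix $M$. The differences $Y_{j+1}-Y_{j-1}$ with both ends in $[-M,M]$ sum to at most $4M$. At most $4+m^{-1}\operatorname{card}\{i:|X_i|>M\}$ indices $j$ remain. Hence $\limsup E\{nW(h)\}\leqslant P(|X_1|>M)$, and $M$ is arbitrary.

*Expansions.* Put $\beta=\|f^{(k+2)}\|^2/4>0$ and $B_2(h)=\langle(1-\kappa_h)^4|\phi|^2\rangle$. Then $B_2(h)\leqslant B(h)\leqslant\beta h^4$. Dominated convergence gives $B(h)\sim\beta h^4$ and $B_2(h)=o(h^4)$ as $h\to0$. Since $Q(h)=-\langle w_h|\tilde\phi|^2\rangle$,

$$Q(h)-Q(h_0)=B(h)-B(h_0)-S(h)+S(h_0)+\chi,\tag{2}$$

where $\chi=-2\langle(w_h-w_{h_0})\operatorname{Re}\phi\bar z\rangle$. Let $h_-$ and $h_+$ be the smaller and the larger of $h$ and $h_0$. Then

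$$|w_h-w_{h_0}|=(\kappa_{h_-}-\kappa_{h_+})(2-\kappa_{h_-}-\kappa_{h_+})\leqslant2\kappa_{h_-}(1-\kappa_{h_+})^2.$$

Together with $\kappa_h^2\leqslant w_h$, this gives

$$|\chi|\leqslant4\{B_2(h_+)S(h_-)\}^{1/2}.\tag{3}$$

Also

$$\tilde d(h)=B(h)+Z(\sqrt2h)-2\langle\kappa_h(1-\kappa_h)\operatorname{Re}\phi\bar z\rangle\leqslant2B(h)+2S(h).\tag{4}$$

Let $A(h)=\beta h^4+RN^{-1}h^{-2k-1}$, with minimizer $h_A$. Suppose that $h_0\to0$, $h_0\geqslant h_N$ and $W(h_0)=o_p(h_0^{2k+5})$. We claim that, uniformly for $h/h_0$ in compact subsets of $(0,\infty)$,

$$Z(h)=\Lambda N^{-1}h^{-2k-1}+o_p(h_0^4),\qquad\tilde d(h)=A(h)+o_p(h_0^4).\tag{5}$$

The first statement follows from lemmas 1 and 2, since $W(h)\leqslant\max(1,h_0/h)^3W(h_0)$. For the second, split the cross-term in expression (4) at $|t|=1/(Mh_0)$, with $M>1$ fixed. The outer part is $o(h_0^2)Z(h)^{1/2}$, because $t^{2k+4}|\phi|^2$ is integrable. The inner part is at most $C\{B(h)Z(Mh_0)\}^{1/2}\leqslant\{CM^{-1/2}+o_p(1)\}h_0^4$. Letting $M\to\infty$ proves the claim.

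By lemma 3, expansion (5) applies to the original sample ($m=1$) with $h_0=h_N$. Moreover,

$$d(h)^{1/2}\geqslant|B(h)^{1/2}-\hat Z(\sqrt2h)^{1/2}|,$$

so the monotonicity of $B$ and $\hat Z$ gives $\log(h^*/h_N)=O_p(1)$. Therefore

$$h^*/h_A\to1,\qquad d(h^*)/A(h_A)\to1,\qquad\text{in probability.}\tag{6}$$

*Proof of theorem 1.* Exactly,

$$\mathrm{CV}(h)=Q(h)+2(n-1)^{-1}\langle\kappa_h(1-|\tilde\phi|^2)\rangle .$$

Lemmas 1–3 give $Z(h)=h^{-2k-1}\{\Lambda/N+o_p(1/n)\}$, uniformly on $H_n\cup\sqrt2H_n$. In particular, $\langle\kappa_h|\tilde\phi|^2\rangle\leqslant2\|f^{(k)}\|^2+2Z(h)=o_p(h^{-2k-1})$. Put $h_0=n^{-1/(2k+5)}$ and

$$A_1(h)=\beta h^4+\{2\Lambda/n-(2\Lambda-R)/N\}h^{-2k-1}.$$

The coefficient in braces equals $\lambda^{2k+5}R/N$ and lies between $R/n$ and $2\Lambda/n$. Expressions (2) and (3) now give, uniformly on $H_n$,

$$\mathrm{CV}(h)-\mathrm{CV}(h_0)=A_1(h)-A_1(h_0)+o_p\{A_1(h)+A_1(h_0)\}.$$

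The minimizer of $A_1$ is $\lambda h_A\asymp h_0$, so $\hat h_{\rm CV}/(\lambda h_A)\to1$ in probability. By expansion (5), $\tilde d(\hat h_{\rm CV})=A(\lambda h_A)\{1+o_p(1)\}$. Evaluating $A(\lambda h_A)/A(h_A)$ and using result (6) completes the proof.

*Proof of theorem 2.* Let $\eta=R/(4\Lambda)=2^{-k-5/2}$. Lemma 1 and $w_h\leqslant2\kappa_h$ give

$$S(h)\leqslant(1+\eta)\hat S(h)+2(1+\eta^{-1})\mu_kh^{-2k-1}W(h).$$

Here $(1+\eta)(2\Lambda-R)<2\Lambda(1-\eta)$ and $2(1+\eta^{-1})\leqslant2^{k+4}$. By lemma 2, with probability at least $1-Ch_0$, we therefore have $S(h)\leqslant(1-\eta)\Pi(h)$ for all $h\leqslant h_0$.

On this event compare the criterion at $\hat h$ and $h_0$, using expressions (2) and (3). If $\hat h\leqslant h_0$, then

$$B(\hat h)+\eta\Pi(\hat h)\leqslant B(h_0)+\Pi(h_0)+4\{B(h_0)\Pi(\hat h)\}^{1/2}.$$

If $\hat h>h_0$, then $S(\hat h)\leqslant S(h_0)\leqslant\Pi(h_0)$, and

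$$B(\hat h)+\Pi(\hat h)\leqslant B(h_0)+\Pi(h_0)+4\{B(\hat h)\Pi(h_0)\}^{1/2}.$$

In either case,

$$B(\hat h)+\Pi(\hat h)+S(\hat h)\leqslant C\{B(h_0)+\Pi(h_0)\}.\tag{7}$$

With inequality (4), this proves part (a).

For part (b) take $h_0=h_N$. Inequality (7) shows that $\log(\hat h/h_N)=O_p(1)$. For $h/h_N$ in a compact subset of $(0,\infty)$, expressions (2), (3) and (5) show that $Q+\Pi-A$ is constant in $h$ up to $o_p(h_N^4)$. Thus $\hat h/h_A\to1$ in probability, and results (5) and (6) give conclusion (1). The assertion about bounded $m$ follows from lemma 3.

### 5.2. *The upper bound*

The idea is that two samples with the same group means have distribution functions which cross within every group, and that a smooth function with frequent changes of sign is small. The second fact is a version of the bounds for functions with scattered zeros; compare Narcowich *et al.* (2005). Write $\|\cdot\|_J$ for the norm of $L^2(J)$, and put $\omega_J(u)=h^{s+1/2}\|u^{(s)}\|_J$.

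*Lemma 4.* Let $J$ be an interval of length between $h$ and $4(s+2)h$, and let $0\leqslant j\leqslant s$. There is a constant $C=C(s)$ such that

$$h\sup_J|u|+h^{j+1/2}\|u^{(j)}\|_J\leqslant C\{a+\omega_J(u)\}$$

whenever $a\geqslant0$ and either of the following holds.

(i) $\int_I|u|\leqslant a$ for some interval $I\subset J$ of length $h$.

(ii) Some primitive $U$ of $u$ satisfies $(-1)^iU(t_i)\geqslant-a$ at points $t_0<\cdots<t_{s+1}$ of $J$ which are at least $h$ apart.

To prove this, rescale to $h=1$. Then $u$ differs from its Taylor polynomial of degree $s-1$ by at most $C\omega_J(u)$ in all the norms involved. Case (i) follows from the equivalence of norms on polynomials.

In case (ii), let $\pi$ be the Taylor polynomial of $U$ of degree $s$. Its divided difference of order $s+1$ vanishes. Hence $\sum\gamma_i(-1)^i\pi(t_i)=0$, with weights $\gamma_i$ lying between positive constants. Each $(-1)^i\pi(t_i)$ is at least $-a-C\omega_J(u)$, so each has modulus at most $C\{a+\omega_J(u)\}$. Lagrange interpolation bounds the coefficients of $\pi$, which proves lemma 4.

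For a set $x$ of $N$ distinct points, with empirical measure $P_x$, define

$$e_I(x,f)=\sup_{J\subset I}\Big|P_x(J)-\int_Jf\Big|,\qquad\Gamma(x,f,h)=h^{-2k-1}\Big\{\sum_Ie_I(x,f)^2+V_f(h)\Big\},$$

where $J$ ranges over intervals and $I$ over cells of length $h$. Both halves of a light cell are light, and $e_I$ is subadditive in $I$. Thus

$$V_f(2h)\leqslant2V_f(h),\qquad\Gamma(x,f,2h)\leqslant\Gamma(x,f,h).\tag{8}$$

*Lemma 5.* If $x$ and $y$ have the same group means, and $f,g\in\mathcal F$, then

$$\|f^{(k)}-g^{(k)}\|^2\leqslant C\{h^{2(s-k)}+\Gamma(x,f,h)+\Gamma(y,g,h)\}.$$

To prove lemma 5, let $\Delta$ be the distribution function of $P_x-P_y$. On $[Y_j,Y_{j+1})$ both empirical distribution functions lie between $(j-1)/n$ and $(j+1)/n$, so $|\Delta|\leqslant2/n$ everywhere.

Since the group means agree, each group contains a rank $i$ with $x_{(i)}\leqslant y_{(i)}$, and then $\Delta(x_{(i)})\geqslant0$. It likewise contains a rank with $\Delta(x_{(i)})\leqslant0$. An interval with $P_x$-measure at least $2/n$ contains a whole group, so $\Delta$ takes both a non-negative and a non-positive value there.

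Divide the line into blocks $J$ of $4(s+2)$ cells. For one block put $e=\sum_{I\subset J}\{e_I(x,f)+e_I(y,g)\}$. Some primitive $U$ of $f-g$ satisfies $|U-\Delta|\leqslant e$ on $J$.

Suppose first that $J$ has no light cell for $f$. If $e>1/n$, then $|U|\leqslant3e$ on $J$. If $e\leqslant1/n$, omit every fourth cell. This leaves $s+2$ intervals, at least $h$ apart, each with $P_x$-measure at least $2/n$. On each of them $U$ takes a value at least $-e$ and a value at most $e$. In both cases condition (ii) holds with $a=3e$, and so

$$h^{k+1/2}\|f^{(k)}-g^{(k)}\|_J\leqslant C\{e+\omega_J(f)+\omega_J(g)\}.$$

By symmetry, the same holds if $J$ has no light cell for $g$.

Otherwise $J$ has a light cell for each density. Applying case (i) to $f$ and $g$ separately gives the same inequality, with $e$ replaced by the sum of the probabilities of these two cells under their respective densities. Squaring and summing over blocks proves lemma 5.

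*Proof of theorem 3.* Consider triples $(y,g,h_1)$ in which $y$ has the observed group means, $g\in\mathcal F$ and $h_1$ is dyadic. Choose one for which $h_1^{2(s-k)}+\Gamma(y,g,h_1)$ is at most twice its infimum, and put $T=g^{(k)}$. The infimum is positive because some $e_I$ is at least $1/N$.

To make the choice measurable, restrict $g$ to a countable $L^1$-dense subset of $\mathcal F$, require the deviations of $y$ from its group means to be rational, and take the first acceptable triple in a fixed enumeration. Almost surely, $\Gamma(\cdot,\cdot,h)$ is upper semicontinuous at the true pair $(X,f)$ for every dyadic $h$. The restricted infimum is therefore still at most $h^{2(s-k)}+\Gamma(X,f,h)$.

Apply lemma 5 at the length $\max(h,h_1)$ and use inequalities (8). For every dyadic $h$ this gives

$$\|T-f^{(k)}\|^2\leqslant C\{h^{2(s-k)}+\Gamma(X,f,h)\}.$$

If $F_N$ is a uniform empirical distribution function, then $\{F_N(t)-t\}/(1-t)$ is a martingale. Doob's inequality gives $Ee_I(X,f)^2\leqslant Cp_I/N$, after splitting $I$ in two if $p_I>1/2$. Summing over $I$ proves the risk bound.

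Finally, let $g\in\mathcal U(f)$, and let $J$ be a cell of length $2h$ which is light for $g$. Then $\int_Jf\leqslant2/n$, so one half $I$ of $J$ is light for $f$. By lemma 4, $\int_Jg\leqslant C\{p_I+\omega_J(f)\}$. Hence $V_g(2h)\leqslant C\{V_f(h)+h^{2s+1}\}$, and $r(g)\leqslant Cr(f)$. The reverse inequality holds because $f\in\mathcal U(g)$.

### 5.3. *The lower bound*

We use the hypercube method of Assouad (1983), with perturbations which are likely to fall strictly inside one group. Fix a smooth non-zero function $\psi$, supported in $(0,1)$, with $|\psi|\leqslant1/2$, which is orthogonal to all polynomials of degree at most $2q$.

*Lemma 6.* There is a $c_0>0$ such that, for every $l\geqslant0$, samples of size $l$ from the densities $1+\psi$ and $1-\psi$ on $(0,1)$ can be coupled so that their first $q$ power sums agree with probability at least $c_0$.

The proof uses Prokhorov's local limit theorem (Bhattacharya and Ranga Rao, 1976, section 19). For independent identically distributed bounded vectors with non-singular covariance matrix, this states that the normalized sums converge to their normal limit in total variation if some partial sum is absolutely continuous.

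The vector $(\xi,\xi^2,\ldots,\xi^q)$ has the same mean and the same non-singular covariance matrix under both densities for $\xi$. A sum of $q$ copies is absolutely continuous, because the Jacobian is a multiple of a Vandermonde determinant. The total variation distance between the two laws of the power sums therefore tends to zero as $l\to\infty$. It is less than 1 for each $l$, since the laws are equivalent. Its supremum is thus less than 1, and maximal coupling proves lemma 6.

*Proof of theorem 4.* We first choose the scale. Put $D=3(L^2+2)$, and let $h$ be the largest dyadic number with

$$N^{-1}+V_f(h)\geqslant Dh^{2s+1}.$$

Then $h\geqslant\frac12(DN)^{-1/(2s+1)}$. Using $2h$ in the definition of $r(f)$ gives $r(f)\leqslant Ch^{2(s-k)}$.

Put $a_I=p_I$ for light cells and $a_I=(p_I/N)^{1/2}$ for the others, so that $a_I\leqslant p_I$. If the constant $c$ of the theorem is small, the interval in its statement meets at most $N/4$ cells. The cells with $p_I\geqslant1/N$ therefore have total probability at least $1/2$, and $a_I^2\geqslant p_I/N$ for each of them. Thus

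$$\sum_Ia_I^2\geqslant\max\{V_f(h),1/(2N)\}\geqslant(L^2+2)h^{2s+1}.$$

Cells with $p_I\leqslant\omega_I(f)$ contribute at most $L^2h^{2s+1}$ to this sum. We may therefore choose a finite set $\mathcal I$ of cells with $p_I>\omega_I(f)$, and reduce their $a_I$ by a common factor, so that

$$\sum_{I\in\mathcal I}a_I^2=h^{2s+1}.\tag{9}$$

Next we place the perturbations. For $I\in\mathcal I$, lemma 4 gives $h^{3/2}\|f'\|_I\leqslant Cp_I$. Since $f$ takes the value $p_I/h$ in $I$, it is at least $p_I/(2h)$ on a subinterval of length $c_1h$, where $c_1=c_1(s)>0$. Divide this into eight pieces of length $\ell=c_1h/8$.

Call an observation *extreme* if it is the smallest or the largest in its group. Among $l$ consecutive order statistics, at most $2(l/m+1)$ are extreme. If $I$ is light, the expected number of extreme observations in $I$ under $f$ is therefore at most 4. One of the eight pieces, $J_I$ say, then contains no extreme observation with probability at least $1/2$. If $I$ is not light, let $J_I$ be any of the pieces.

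Let $\psi_I$ be $\psi$ with its argument rescaled to $J_I$. For $\theta\in\{-1,1\}^{\mathcal I}$ and $0<\eta\leqslant1/2$, put

$$g_\theta=f+\eta h^{-1}\sum_{I\in\mathcal I}\theta_Ia_I\psi_I.$$

On $J_I$ we have $\eta a_I/h\leqslant f$, so $g_\theta$ is a density and $|g_\theta-f|\leqslant f/2$. By equation (9), $\|g_\theta^{(s)}-f^{(s)}\|\leqslant C\eta$. Fix $\eta$ so that this is at most $L/2$. Then $g_\theta\in\mathcal U(f)$.

Suppose that $\theta$ and $\theta'$ differ only at $I$. We show that the total variation distance between the two laws of the released data is bounded away from 1. If $I$ is not light, then

$$\int(g_\theta-g_{\theta'})^2/g_{\theta'}\leqslant4\eta^2a_I^2/p_I\leqslant1/N.$$

By Pinsker's inequality, the distance is at most $2^{-1/2}$ even for the full samples.

If $I$ is light, write

$$g_\theta=g_0+\eta a_Ih^{-1}(1+\theta_I\psi_I)1_{J_I},$$

where $g_0\geqslant0$ is the same for $\theta$ and $\theta'$. Generate the two samples from these mixtures with the same component labels and the same observations from $g_0$. Given these, couple the remaining observations as in lemma 6. Equality of their first $q$ power sums is preserved by the affine map onto $J_I$.

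The event that $J_I$ contains no extreme observation depends only on the numbers of observations in $J_I$ and to its left. These numbers are determined by the common part of the construction. They have the same law as under $f$, because each perturbation integrates to zero. The event therefore has probability at least $1/2$.

On this event, the observations in $J_I$ are all interior members of a single group. If the power sums also agree, then the two samples have identical minima, maxima and first $q$ moments in every group. The distance is thus at most $1-c_0/2$.

Finally, let $\theta$ be uniformly distributed, and let $\hat\theta_I$ be the sign which makes $g_\theta^{(k)}$ closest to $T$ in $L^2(J_I)$. The bounds on total variation give $P(\hat\theta_I\ne\theta_I)\geqslant2c_2$ for every $I$, where $c_2>0$. The variable

$$\Xi=h^{-2s-1}\sum_{I\in\mathcal I}a_I^2\,1(\hat\theta_I\ne\theta_I)$$

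lies in $[0,1]$ and has mean at least $2c_2$, so $P(\Xi\geqslant c_2)\geqslant c_2$. By the triangle inequality on each $J_I$,

$$\|T-g_\theta^{(k)}\|^2\geqslant\eta^2h^{-2}\ell^{1-2k}\|\psi^{(k)}\|^2\,h^{2s+1}\Xi\geqslant ch^{2(s-k)}\Xi.$$

Since $r(f)\leqslant Ch^{2(s-k)}$, theorem 4 follows.

### 5.4. *Regular tails*

Constants may now depend on $f$. Write $\epsilon=1/(nh)$.

*Lemma 7.* If $f\in\mathcal F$ has regular tails, then for all $g\in\mathcal U(f)$ and $h>0$,

$$E_gW(h)\leqslant C\{n^{-2}+n^{-1}G(\epsilon)\}.$$

To prove this, note that $f$ is monotone in its tails and bounded away from zero between them. Hence $g(y)\geqslant c\min\{g(x),g(z)\}$ whenever $x<y<z$. Let $U_i=\int_{-\infty}^{X_i}g$. Let $D_i$ be the greatest distance from $U_i$ to a $U_l$ whose rank differs by at most $5m$.

For $3\leqslant j\leqslant n-2$, take any $X_i$ in group $j-2$ and any $X_l$ in group $j+2$. Then

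$$Y_{j+1}-Y_{j-1}\leqslant X_l-X_i\leqslant C\max\{D_i/g(X_i),\,D_l/g(X_l)\}.$$

Insert this in the $j$th term of $W$, average over $i$ and $l$, and sum over $j$. This gives

$$n^2W(h)\leqslant4+2m^{-1}\sum_{i=1}^N(1+CnD_i)^3\min\{1,\epsilon/g(X_i)\}^3.$$

Given $X_i$, the probability that $D_i>t$, for $t<1$, is at most twice the probability that a binomial$(N-1,t)$ variable is less than $5m$. Chernoff's bound gives $P(nD_i>y\mid X_i)\leqslant2e^{-y/16}$ for $y\geqslant20$. Thus $E\{(nD_i)^3\mid X_i\}\leqslant C$. Also, by Karamata's theorem,

$$\int g\min(1,\epsilon/g)^3\leqslant C\int f\min(1,\epsilon/f)^3=3C\epsilon^3\int_\epsilon^\infty y^{-4}G(y)\,\mathrm dy\leqslant C'G(\epsilon).$$

This proves lemma 7.

*Proof of theorem 5.* The function $\tau(h)=N^{-1}+n^{-1}G\{1/(nh)\}$ is non-increasing and at most $2/n$. Hence $b\to0$, and

$$\tau(h)\geqslant b^{2s+1}\quad(h<b),\qquad\tau(h)\leqslant b^{2s+1}\quad(h>b).\tag{10}$$

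Since $\alpha\leqslant1$, we have $G(\epsilon)\geqslant\epsilon^{1+1/(2s+1)}$ for small $\epsilon$. At $h=(M/n^2)^{1/(2s+1)}$, for any fixed $M$, this gives $n^2\tau(h)\to\infty$, so that eventually $b\geqslant h$. Consequently

$$n^{-2}=o(b^{2s+1}),\qquad nb\to\infty.\tag{11}$$

For small $\epsilon$, the set $\{f\leqslant\epsilon\}$ consists of two half-lines. Every light cell meets this set, so all but two lie inside it. The set $\{\epsilon/2<f\leqslant\epsilon\}$ consists of two intervals and has probability at least $cG(\epsilon)$. The cells inside it carry all but $4/n$ of this probability, and each has $1/(2n)<p_I\leqslant1/n$. Therefore

$$cn^{-1}G(\epsilon)-2n^{-2}\leqslant V_f(h)\leqslant n^{-1}G(\epsilon)+2n^{-2}.$$

Take the dyadic $h$ with $b/2\leqslant h<b$. By relations (10) and (11), for large $n$,

$$N^{-1}+V_f(h)\geqslant cb^{2s+1},\qquad N^{-1}+V_f(4h)\leqslant Cb^{2s+1}.$$

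The first term in the definition of $r(f)$ increases with the cell length, and the second does not, by inequalities (8). It follows that $r(f)\asymp b^{2(s-k)}$.

Now let $s=k+2$. Lemma 7 and relations (10) and (11) give $E_gW(2b)\leqslant Cb^{2k+5}$ on $\mathcal U(f)$. Part (a) follows from theorem 2(a) with $h_0=2b$ and Markov's inequality.

Note that $N\tau(h_N)=1+\rho_N$. If $\rho_N\to0$, then eventually $b\leqslant2h_N$, so $N/n^2\to0$ by relations (11). Lemma 7 gives $NE_fW(h_N)\to0$, and theorem 2(b) proves part (b).

If $\rho_N\to\infty$, regular variation gives $N\tau(Mh_N)\to\infty$ for every fixed $M$. Thus $b/h_N\to\infty$, which proves part (c).
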